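# Tight Robustness, Consistency and Smoothness for Ski Rental with Distributional Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

In ski rental with distributional advice, an algorithm receives a predicted distribution $\hat p$ of the season length. The true distribution $p$ lies at an unknown Wasserstein distance $\eta$ from $\hat p$. For buy cost $b$, the robust policy of Kim and Fan loses $b\eta$ to this error, and the algorithm of Cui and Dinitz loses $O(\sqrt b\max\{\eta,1\})$. We determine the best possible dependence on the error under a hard robustness constraint.

For *every feasible robustness level* $R$ and every $L\ge2$, we give an $R$-robust randomized policy whose expected cost is at most $(1+2/L)V_R(p)+L\eta$. Here $V_R(p)$ is the cost of the best $R$-robust policy for the true distribution. Neither coefficient depends on $b$ or $R$. For every $R>e/(e-1)$ and large $b$, the resulting error curve is optimal up to an absolute constant.

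Against the *best unrestricted policy* for the prediction, we find the exact region of achievable consistency, robustness and error dependence for every $b$. In particular, the optimal consistency–robustness curve for point predictions remains achievable for distributions, with error term $R\eta$.

## 1 Introduction

Ski rental is the basic model of choosing between a recurring expense and a one-time investment when the duration of use is unknown. Without further information, the best competitive ratio is $2$ for deterministic algorithms (Karlin et al., 1988) and $e/(e-1)$ for randomized ones (Karlin et al., 1994). A forecast of the distribution of the duration can lower the expected cost. An algorithm that uses one should be *consistent* when the forecast is right and *robust* when it is arbitrary. Since forecasts are rarely exact, it should also be *smooth*: a small error should cause a small loss.

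Kim and Fan (2026, Theorem 4.4) obtain the first two properties with their Clamp Policy. It projects the best buying day for $\hat p$ onto $[\lceil\lambda b\rceil,\lfloor b/\lambda\rfloor]$, where $\lambda\in(0,1)$, and satisfies
$$
\mathrm{CR}(p)\le\min\Big\{1+\frac1\lambda-\frac1b,\ \frac{\rho_{\hat p}(\tilde t)+b\theta}{1-\theta}\Big\}.\tag{1}
$$
Here $\mathrm{CR}(p)$ is the expected competitive ratio, $\rho_{\hat p}(\tilde t)$ is the ratio of the chosen day $\tilde t$ under $\hat p$, and $\theta=\eta/\mathrm{OPT}(\hat p)<1$. Because of the term $b\theta$, a relative error of order $1/b$ can erase the value of the advice. We remove the factor $b$ and determine what can replace it.

### 1.1 Contributions and Overview

First, we introduce the **Capped Policy**, which is the best policy for $\hat p$ among the $R$-robust policies that spend at most $L$ per day in expectation. We prove (Theorem 4.3)
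$$
\mathrm{CR}(p)\le\min\Big\{R,\ \frac{(1+2/L)\rho_R(\hat p)+L\theta}{1-\theta},\ \Big(1+\frac2L\Big)\rho_R(p)+\frac{L\theta}{1-\theta}\Big\},
$$
where $\rho_R(p)$ is the best ratio of any $R$-robust policy under $p$. For $L=b$ the factor $1+2/L$ can be dropped, so the theorem contains the bound (1). The main step is that any policy can be capped at a loss of $1+2/L$ *without increasing its competitive ratio*, however close that ratio is to the optimum (Theorem 3.3).

Second, we prove a matching lower bound (Theorem 4.5). Suppose an $R$-robust algorithm may exceed $\rho_R(p)$ by $\varepsilon$ on correct advice. For large $b$, the best bound on its excess at relative error $\theta\le1/2$ is of order $\min\{R,\varepsilon+\theta/\varepsilon\}$, with constants independent of $R$.

Third, we obtain exact constants when the benchmark is the best unrestricted policy (Theorem 5.1). An explicit **Two-Rate Algorithm** attains the entire frontier. We also show that a shift of the Clamp Policy replaces $b$ by $1+1/\lambda$ deterministically, with consistency $1+\lambda$, and that this is asymptotically optimal (Theorem 5.4).

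### 1.2 Related Work

For point predictions, Purohit et al. (2018) achieve consistency $\lambda/(1-e^{-\lambda})$ and robustness $1/(1-e^{-\lambda})$ as $b\to\infty$. Wei and Zhang (2020) and Bamas et al. (2020) show that this curve is optimal. Antoniadis et al. (2021) find the optimal trade-off between consistency and error for point predictions. Their analysis controls the slope of the expected cost, an idea we also use. Li et al. (2025) optimize consistency and robustness separately for each point prediction.

For other online problems, Elenter et al. (2024) study performance as a function of the error, and Benomar and Perchet (2025) trade consistency for smoothness by random perturbation.

**Distributional Predictions.** Diakonikolas et al. (2021) study ski rental with sample access, and Dinitz et al. (2024) study binary search under Wasserstein error. Let $V(p)$ be the cost of the best policy for $p$. When $\eta$ is known, Besbes et al. (2022) achieve cost $V(p)+O(\sqrt{b\eta}+\eta)$ by delaying the purchase. They ask what is possible when $\eta$ is unknown.

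The best previous answer is due to Cui and Dinitz (2026). Their deterministic algorithm has cost at most
$$
\min\{(1+\lambda)(V(p)+\mathcal B),\ (1+1/\lambda)V(p)\},\qquad \mathcal B=O\big(\min\{\sqrt b\max\{\eta,1\},\,b\log b\}\big).\tag{2}
$$
Their lower bounds concern purely additive loss and so do not conflict with our results. At robustness $R=1+1/\lambda$, our Corollary 5.2 gives cost at most $(1+\lambda/2)V(p)+(1+1/\lambda)\eta$. It halves the consistency loss and has no term that grows with $b$.

Kim and Fan also formulate the linear program for the best $R$-robust randomized policy under $\hat p$, and propose a water-filling procedure for it. They study its behavior under prediction error only experimentally.

### 1.3 Organization

Section 2 gives the model. Section 3 bounds the cost of capping daily spending. Section 4 states the main guarantee and its lower bound, and Section 5 gives the exact trade-offs. Proofs are in the appendices.

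## 2 Preliminaries and Problem Setup

### 2.1 The Ski Rental Problem

Renting costs $1$ per day and buying costs an integer $b\ge2$. The season has length $D\in\{0,1,2,\dots\}$. If $D=x$, buying on day $t\in\{1,2,\dots,\infty\}$ costs
$$
C_t(x)=\begin{cases}x,&x<t,\\ t-1+b,&x\ge t.\end{cases}
$$
The offline optimum is $\mathrm{OPT}(x)=\min\{x,b\}$.

Allowing $D=0$ only strengthens upper bounds. Among our lower bounds, only the finite-$b$ statements in Theorems 5.1 and 5.4 use it.

### 2.2 Distributional Predictions

For a distribution $p$, let $S_p(x)=\Pr_p[D\ge x]$ and $\mathrm{OPT}(p)=\mathbb E_p[\mathrm{OPT}(D)]$. The absolute and relative errors of a prediction $\hat p$ are
$$
\eta=W_1(p,\hat p)=\sum_{x\ge1}|S_p(x)-S_{\hat p}(x)|,\qquad\theta=\frac{\eta}{\mathrm{OPT}(\hat p)}.
$$

### 2.3 Algorithms and Randomization

A *policy* $\mathcal A$ is a distribution of the buying day $\tau$. It is described by $G(x)=\Pr[\tau>x]$, which can be any nonincreasing, nonnegative sequence with $G(0)=1$. Its *cost curve* is $c(x)=\mathbb E[C_\tau(x)]\ge\mathrm{OPT}(x)$. Its expected spending on day $x$ is
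$$
m(x)=c(x)-c(x-1)=bG(x-1)-(b-1)G(x)\in[G(x),b].\tag{3}
$$
Summing (3) gives
$$
c(x)+bG(x)=b+\sum_{y=1}^xG(y).\tag{4}
$$
The expected cost under $p$ is $f_p(\mathcal A)=\mathbb E_p[c(D)]=\sum_{x\ge1}m(x)S_p(x)$. An *algorithm* maps $\hat p$ to a policy, without knowing $\eta$.

### 2.4 Performance Metrics

The expected competitive ratio is $\mathrm{CR}(p)=f_p(\mathcal A)/\mathrm{OPT}(p)$. Ratios are considered only when their denominators are positive.

A policy is *$R$-robust* if $c(x)\le R\,\mathrm{OPT}(x)$ for all $x$. It is *$L$-capped* if $m(x)\le L$ for all $x$. An algorithm is $R$-robust if all its outputs are. Our benchmarks are
$$
V(p)=\min_{\mathcal A}f_p(\mathcal A)=\min_t\mathbb E_p[C_t(D)],\qquad V_R(p)=\min_{\mathcal A\ R\text{-robust}}f_p(\mathcal A),
$$
and we put $\rho_R(p)=V_R(p)/\mathrm{OPT}(p)$.

### 2.5 Notation

Let $q=1-1/b$. The optimal randomized ratio without advice is $R_b=1/(1-q^b)$, and $R_b<e/(e-1)<8/5$. We write $\pi(x)=q^{x-1}/b$, $x\ge1$, for the geometric distribution with mean $b$. The point mass at $x$ is $\delta_x$, and $z_+=\max\{z,0\}$.

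## 3 Perfect Prediction Setting

We first ask how much a cap on daily spending costs when the distribution is known. The comparisons in this section hold for each season length, and hence for every distribution.

### 3.1 Budget Policies

Given budgets $w(x)\ge1$, the *budget policy* is defined by
$$
G(x)=\frac{(bG(x-1)-w(x))_+}{b-1}.
$$
This sequence is nonincreasing because $w(x)\ge G(x-1)$. By (3), $m(x)=\min\{w(x),bG(x-1)\}$. The policy therefore spends its whole budget each day until it can complete the purchase.

Set $\psi(\ell)=\infty$ for $\ell\le1$, and
$$
\psi(\ell)=1+\frac1b\sum_{x\ge1}\big(\ell-(\ell-1)q^{-x}\big)_+\qquad(\ell>1).
$$

**Lemma 3.1 (Constant Budgets).**

(a) The constant budget $\ell>1$ has cost curve $\min\{\ell x,b\psi(\ell)\}$. The function $\psi$ is nonincreasing, $\psi(R_b)=R_b$, and $\psi(\ell)>R_b$ for $\ell<R_b$.

(b) For $\ell>1$, we have $\psi(\ell)\le\ell\ln\frac{\ell}{\ell-1}\le1+\frac1{2(\ell-1)}$.

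(c) If $w(x)\ge\ell>1$ for all $x\ge t$, the budget policy spends at most $b\psi(\ell)$ in total from day $t$ on.

(d) Every policy has $f_\pi=b$. Moreover, if $\ell,B>0$ and $\mathbb E_\pi[\min\{\ell D,Bb\}]\ge b$, then $\psi(\ell)\le B$.

This lemma restates familiar facts in the form we need. Constant budgets give the geometric policies used by Purohit et al. and by Kim and Fan. The identity $f_\pi=b$ underlies the classical randomized lower bound. The budget $R_b$ gives the *classical policy*, whose cost curve is $R_b\,\mathrm{OPT}(x)$.

### 3.2 Capping a Threshold

For $1<\alpha\le\ell$, let $\mathcal P_t$ be the policy with budget $\alpha$ before day $t$ and budget $\ell$ from day $t$ on.

**Lemma 3.2 (Two Rates).** *If $\psi(\ell)\le\alpha$, then for every $t\in\{1,2,\dots,\infty\}$ the policy $\mathcal P_t$ is $\ell$-capped, and its cost curve is at most $\min\{\alpha C_t(x),\,b\psi(\alpha)\}$.*

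### 3.3 Capping without Losing Robustness

A cap postpones purchases, which raises the cost of long seasons. To compensate, a policy must buy earlier, which raises the cost of short seasons. A robust policy may have tight constraints of both kinds. The next theorem shows that they can always be preserved together.

**Theorem 3.3 (Capping).** *Let $R,L\ge R_b$. For every $R$-robust policy with cost curve $c$, there is an $R$-robust, $L$-capped policy whose cost curve satisfies*
$$
\tilde c(x)\le\Big(1+\frac2L\Big)c(x)\qquad\text{for all }x.
$$

For $R\ge2$, it suffices to spread out each purchase and mix in the classical policy. The loss of that method, relative to $1/L$, is unbounded as $R\to R_b$. For $R<2$ we instead follow the largest spending schedule that respects all the constraints. A potential argument shows that its early purchases pay for all later delays.

## 4 Robustness under Distributional Shift

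### 4.1 The Capped Policy

**Definition 4.1 (Capped Policy).** Given $\hat p$ and $R,L\ge R_b$, choose a policy that minimizes $f_{\hat p}$ among all $R$-robust, $L$-capped policies.

A minimizer always exists. If $\hat p$ is supported on $\{0,\dots,n\}$, one is given by a linear program with $O(n+b)$ variables and constraints (Appendix B.1).

### 4.2 Case Study

Let $b$ be even, $\lambda=1/3$, and $\hat p=\frac34\delta_{b/2}+\frac14\delta_{4b}$. The Clamp Policy buys on the optimal day $b/2+1$, with predicted cost $3b/4$.

Suppose the short season lasts one day longer than predicted, so that $\eta=3/4$. The Clamp Policy then pays $3b/2$. Thus the factor $b$ in (1) cannot be removed by a better analysis of that policy. With the same robustness $R=4-1/b$ and with $L=\sqrt{2b}$, Theorem 4.3 bounds the cost of the Capped Policy by $3b/4+\frac32\sqrt{2b}$.

### 4.3 Stability

**Lemma 4.2 (Stability of Capped Families).** *Let $\mathcal A$ minimize $f_{\hat p}$ over a family of $L$-capped policies with bounded cost curves. For every $\mathcal A'$ in the family and every $p$,*
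$$
f_p(\mathcal A)\le\min\{f_p(\mathcal A'),f_{\hat p}(\mathcal A')\}+L\eta.
$$

### 4.4 Robust-Consistent-Smooth Guarantee

**Theorem 4.3 (Main Bound).** *Let $R,L\ge R_b$. Put $\alpha=1+2/L$ if $L<b$, and $\alpha=1$ otherwise. The Capped Policy $\mathcal A$ is $R$-robust, and for all $p,\hat p$,*
$$
f_p(\mathcal A)\le\alpha\min\{V_R(p),V_R(\hat p)\}+L\eta.\tag{5}
$$
*In particular, for $\theta<1$,*
$$
\mathrm{CR}(p)\le\min\Big\{R,\ \frac{\alpha\rho_R(\hat p)+L\theta}{1-\theta},\ \alpha\rho_R(p)+\frac{L\theta}{1-\theta}\Big\}.\tag{6}
$$

For $R=1+1/\lambda-1/b$, the Clamp Policy is $R$-robust, so $\rho_R(\hat p)\le\rho_{\hat p}(\tilde t)$. Hence (6) with $L=b$ is at least as strong as (1) on every instance. Any fixed $L$ gives an error term independent of $b$.

### 4.5 Optimality of the Error Curve

Define the *error profile* of an $R$-robust algorithm by
$$
\varphi(\theta)=\sup\big\{\mathrm{CR}(p)-\rho_R(p):\ W_1(p,\hat p)\le\theta\,\mathrm{OPT}(\hat p)\big\},
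$$
where the supremum is over both $p$ and $\hat p$. It is nonnegative and nondecreasing.

**Corollary 4.4.** *For $R\ge R_b$ and $\varepsilon\in(0,1]$, the Capped Policy with $L=4/\varepsilon$ satisfies*
$$
\varphi(\theta)\le\min\{R,\ \varepsilon+8\theta/\varepsilon\}\qquad(0\le\theta\le1/2).
$$

**Theorem 4.5 (Matching Lower Bound).** *There are an absolute constant $\kappa>0$ and, for each $R>e/(e-1)$, a constant $K(R)$ with the following property. Let $\varepsilon\in(0,1]$ and $b\ge K(R)/\varepsilon$. Every $R$-robust algorithm with $\varphi(0)\le\varepsilon$ satisfies*
$$
\varepsilon+\varphi(\theta)\ge\kappa\min\{R,\ \varepsilon+\theta/\varepsilon\}\qquad(0\le\theta\le1/2).
$$

If $\theta$ is known, choosing $\varepsilon=\sqrt\theta$ gives excess at most $9\sqrt\theta$. Theorem 4.5 shows that no algorithm attains this rate for all $\theta$ at once, uniformly in $b$.

It also shows that solving the uncapped linear program exactly is brittle. That algorithm has $\varphi(0)=0$, so $\liminf_{b\to\infty}\varphi(\theta)\ge\kappa R$ for every $\theta>0$.

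## 5 Exact Trade-offs

We now compare with the unrestricted benchmark $V$.

### 5.1 Randomized Algorithms

Let $1<\alpha\le\ell$ and $\psi(\ell)\le\alpha$. The *Two-Rate Algorithm* selects the policy $\mathcal P_t$ of least cost under $\hat p$. By Lemmas 3.2 and 4.2, its output satisfies
$$
c(x)\le\min\{\ell x,b\psi(\alpha)\},\qquad f_p\le\alpha\min\{V(p),V(\hat p)\}+\ell\eta.\tag{7}
$$

**Theorem 5.1 (Exact Region).** *Let $1\le\alpha\le R_b\le R$ and $L>0$. There is an $R$-robust algorithm with $f_p\le\alpha V(\hat p)+L\eta$ for all $p,\hat p$ if and only if*
$$
\psi(\min\{R,L\})\le\alpha\qquad\text{and}\qquad\psi(\alpha)\le R.
$$
*In that case the Two-Rate Algorithm with $\ell=\min\{R,L\}$ is such an algorithm.*

**Corollary 5.2 (Closed Form).** *For $\lambda\in(0,1]$, let $R_\lambda=1/(1-e^{-\lambda})$ and $\alpha_\lambda=\lambda R_\lambda$. For every $b$, the Two-Rate Algorithm with rates $\alpha_\lambda,R_\lambda$ is $R_\lambda$-robust and satisfies*
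$$
f_p\le\alpha_\lambda\min\{V(p),V(\hat p)\}+R_\lambda\eta,\qquad\text{where }\alpha_\lambda\le1+\frac1{2(R_\lambda-1)}.
$$
*Conversely, suppose that $R$-robustness and $f_p\le\alpha_\lambda V(\hat p)+L\eta$ are achievable for arbitrarily large $b$, even only for distributions with $D\ge1$. Then $R\ge R_\lambda$ and $L\ge R_\lambda$. With $V(p)$ in place of $V(\hat p)$, we have $R\ge R_\lambda$ and $L\ge R_\lambda-\alpha_\lambda$.*

The curve $(\alpha_\lambda,R_\lambda)$ is the known one for point predictions, but the error term behaves differently. For either benchmark, the optimal coefficient of $\eta$ is $(1+o(1))/(2(\alpha-1))$ as $\alpha\to1$. For point predictions it stays bounded (Purohit et al., 2018).

**Remark 5.3 (Additive Loss).** Take $\ell=1+\sqrt b$ and $\alpha=1+1/(2\sqrt b)$ in (7). Lemma 3.1(b) gives
$$
f_p-V(p)\le\min\Big\{\frac{V(p)}{2\sqrt b}+(1+\sqrt b)\eta,\ O(b\log b)\Big\}.
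$$
Since $V(p)\le b$, this one choice of parameters recovers, by a randomized policy, the additive bound $\mathcal B$ in (2).

### 5.2 Deterministic Algorithms

Let $t^*$ be an optimal buying day for $\hat p$, and let $\lambda\in(0,1)$. The *Shifted Clamp Policy* buys on day
$$
\tau=\min\{t^*+\lceil\lambda b\rceil-1,\ \lfloor b/\lambda\rfloor\}.
$$
It combines the interval of Kim and Fan with the delay used by Besbes et al. and by Cui and Dinitz.

**Theorem 5.4.** *The Shifted Clamp Policy is $(1+1/\lambda-1/b)$-robust and satisfies*
$$
f_p\le(1+\lambda)V(\hat p)+(1+1/\lambda)\eta.
$$
*Every deterministic $R$-robust algorithm with $f_p\le(1+\lambda)V(\hat p)+L\eta$ for all $p,\hat p$ has $\min\{R,L\}\ge1+\frac{b-1}{\lambda b+1}$.*

## 6 Conclusion

A cap on expected daily spending makes distributional advice stable, and it can be imposed without any loss of robustness. This gives the optimal error profile up to an absolute constant at every robustness level above $e/(e-1)$. It also gives the exact trade-off against $V(\hat p)$.

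Two finer questions remain open. We do not know the best constant in Theorem 3.3, and against $V(p)$ we determine the coefficient of $\eta$ only to within an additive $\alpha_\lambda<1.6$.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

(a) Solving the recursion for the constant budget $\ell$ gives
$$
G_\ell(x)=\big(\ell-(\ell-1)q^{-x}\big)_+=\big(1-(\ell-1)(q^{-x}-1)\big)_+.
$$
This eventually vanishes, so (4) gives total cost $b\psi(\ell)$. The policy spends $\ell$ on each day before its last active day, and at most $\ell$ on that day. This gives the cost curve.

Each $G_\ell(x)$ is nonincreasing in $\ell$, and $G_\ell(1)$ is strictly decreasing for $1<\ell\le R_b$. For $\ell=R_b$, the untruncated expression vanishes exactly at $x=b$. The policy then spends $R_b$ on each of exactly $b$ days, so $\psi(R_b)=R_b$.

(b) Since $q^{-x}\ge e^{x/b}$, comparing a decreasing sum with its integral gives
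$$
\psi(\ell)\le1+\int_0^\infty\big(1-(\ell-1)(e^y-1)\big)_+dy=\ell\ln\frac\ell{\ell-1}.
$$
Since $e^y-1\ge y$, the integral is at most $1/(2(\ell-1))$.

(c) By induction, $G(t-1+x)\le G_\ell(x)$ for $x\ge0$. By (4), the spending from day $t$ on is $bG(t-1)+\sum_{y\ge t}G(y)\le b\psi(\ell)$.

(d) By (3), $S_\pi(x)m(x)=bq^{x-1}G(x-1)-bq^xG(x)$, and the sum telescopes to $b$.

If $\ell\le1$, then $\mathbb E_\pi[\min\{\ell D,Bb\}]<\mathbb E_\pi[D]=b$. If $\ell>1$, this expectation is strictly increasing in $B$. By (a) and $f_\pi=b$, it equals $b$ at $B=\psi(\ell)$. ∎

### A.2 Proof of Lemma 3.2

All budgets lie in $[\alpha,\ell]$. The policy is therefore $\ell$-capped, and by Lemma 3.1(c) its total cost is at most $b\psi(\alpha)$. For $x<t$ its cost is at most $\alpha x$. For $x\ge t$, Lemma 3.1(c) bounds its cost by $\alpha(t-1)+b\psi(\ell)\le\alpha C_t(x)$. ∎

### A.3 Proof of Theorem 3.3

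Let $G,m,c$ describe the given policy.

**Case 1: $R\ge2$.** Write $\psi=\psi(L)$. Draw $t$ from the given policy, and use budget $1$ before day $t$ and budget $L$ from day $t$ on. This policy is $L$-capped. By Lemma 3.1(c), its cost conditional on $t$ is at most $\psi C_t(x)$, so its cost curve is at most $\psi c$.

Mix it with the classical policy, giving the latter weight
$$
\omega=\frac{2(\psi-1)}{2\psi-R_b}\in[0,1).
$$
Then $(1-\omega)\psi=1-\omega R_b/2$. The mixture is $L$-capped, and
$$
\tilde c\le\Big(1-\frac{\omega R_b}2\Big)c+\omega R_b\,\mathrm{OPT}.
$$
Since $c\le R\,\mathrm{OPT}$ and $R\ge2$, the mixture is $R$-robust. Since $\mathrm{OPT}\le c$, we also have $\tilde c\le(1+\omega R_b/2)c$.

Put $a=\psi-1$. The expression $\omega R_b/2=R_ba/(2-R_b+2a)$ is nondecreasing in both $a$ and $R_b$. Substituting $a\le1/(2(L-1))$ and $R_b\le8/5$ bounds it by $4/(2L+3)\le2/L$.

**Case 2: $L\le R<2$.** The classical policy works, because $R_b\le2\le1+2/L$.

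**Case 3: $R<2$ and $L>R$.** Put
$$
\alpha=1+\frac{R(R-1)}L\le1+\frac2L.
$$
Then $\alpha<R$ and $(L-R)(\alpha-1)=R(R-\alpha)$. Define $u(0)=0$ and
$$
u(x)=\min\{R\,\mathrm{OPT}(x),\ u(x-1)+L,\ \alpha c(x)\}.\tag{8}
$$
Each of the three terms is at least $u(x-1)$, so $w(x):=u(x)-u(x-1)$ lies in $[0,L]$. It suffices to construct a policy that spends at most $w(x)$ on each day $x$. This needs an argument because $w(x)$ may be less than $1$.

*Step 1: the schedule $u$ stays ahead of $c$ on average.* Let $d=u-c$ and $\sigma=R\,\mathrm{OPT}-u\ge0$. We claim that
$$
(L-R)\,d(x)\ge\sigma(x)\big(\sigma(x)-\sigma(x-1)\big).\tag{9}
$$
Robustness gives $d(x)\ge-\sigma(x)$. Also, $\sigma(x)-\sigma(x-1)\le R-w(x)$. Consider a term attaining the minimum in (8).

- If $u(x)=R\,\mathrm{OPT}(x)$, then $\sigma(x)=0$ and $d(x)\ge0$.
- If $w(x)=L$, the right side of (9) is at most $-(L-R)\sigma(x)\le(L-R)d(x)$.
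- If $u(x)=\alpha c(x)$, then $\sigma(x)\le(R-\alpha)c(x)$ because $\mathrm{OPT}\le c$. The right side is at most $R(R-\alpha)c(x)=(L-R)d(x)$.

This proves (9). Its right side is at least $(\sigma(x)^2-\sigma(x-1)^2)/2$, and $\sigma(0)=0$. Hence all partial sums of $d$ are nonnegative. Summation by parts with the decreasing weights $q^{y-1}$ gives
$$
\sum_{y=1}^xq^{y-1}d(y)\ge0\qquad\text{for all }x.\tag{10}
$$

*Step 2: comparing the probabilities of still renting.* Define a real sequence $H$ by $H(0)=1$ and $(b-1)H(x)=bH(x-1)-w(x)$. Telescoping gives
$$
bq^xH(x)=b-\sum_{y=1}^xq^{y-1}w(y),\qquad bq^xG(x)=b-\sum_{y=1}^xq^{y-1}m(y).
$$
Since $w(y)-m(y)=d(y)-d(y-1)$, subtraction yields
$$
bq^x\big(G(x)-H(x)\big)=q^xd(x)+(1-q)\sum_{y=1}^xq^{y-1}d(y).
$$
By (10),
$$
bH(x)+u(x)\le bG(x)+c(x)\le Rb.\tag{11}
$$
To justify the last inequality, note that $\sum_{y\ge1}G(y)\le c(\infty)\le Rb$ by (3), so $G(x)\to0$. By (4), $bG(x)+c(x)$ is nondecreasing, and its limit is $c(\infty)$.

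*Step 3: $H$ is nonincreasing.* The recursion gives
$$
H(x-1)-H(x)=\frac{w(x)-H(x-1)}{b-1}=\frac{w(x)-H(x)}b.
$$
By induction, assume $H(x-1)\le1$. It then suffices to show that $w(x)\ge1$ or $w(x)\ge H(x)$. Again consider the minimum in (8).

- If $w(x)=L$, then $w(x)\ge1$.
- If $x\le b$ and $u(x)=Rx$, then $w(x)\ge R\ge1$.
- If $x>b$ and $u(x)=Rb$, then (11) gives $H(x)\le0\le w(x)$.
- If $u(x)=\alpha c(x)$, then (11) gives $H(x)\le G(x)$. Also $w(x)\ge\alpha m(x)\ge G(x)$.

Thus $\tilde G=H_+$ defines a policy. By (3), it spends $\min\{w(x),b\tilde G(x-1)\}\le w(x)$ on day $x$. It is $L$-capped, and its cost curve is at most $u\le\min\{R\,\mathrm{OPT},\alpha c\}$. ∎

## Appendix B. Proofs for Section 4

### B.1 Existence and Computation

The sequences $G$ of $R$-robust, $L$-capped policies form a set that is compact under pointwise convergence. It contains the classical policy. Each $c(x)$ is continuous in $G$ and at most $Rb$, so $f_{\hat p}$ is continuous by dominated convergence. Hence a minimizer exists. The same argument applies to $V_R$ and to the family $\{\mathcal P_t:t\le\infty\}$.

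Suppose $\hat p$ is supported on $\{0,\dots,n\}$, and let $N=\max\{n,b\}$. Modify a feasible policy to use budget $L$ after day $N$. This leaves $f_{\hat p}$ unchanged. It can only decrease $G$, and therefore the total cost by (4), so the policy remains feasible. Since $L\ge R_b$, it now has $G(N+b)=0$. The objective and all constraints are linear in $G(1),\dots,G(N+b)$.

### B.2 Proof of Lemma 4.2

Let $m,m'$ be the daily spending of $\mathcal A,\mathcal A'$. Both lie in $[0,L]$. Therefore
$$
f_p(\mathcal A)\le f_{\hat p}(\mathcal A)+L\eta\le f_{\hat p}(\mathcal A')+L\eta.
$$
Using $f_{\hat p}(\mathcal A)\le f_{\hat p}(\mathcal A')$ and $|m-m'|\le L$, we also get
$$
f_p(\mathcal A)-f_p(\mathcal A')\le\sum_{x\ge1}\big(m(x)-m'(x)\big)\big(S_p(x)-S_{\hat p}(x)\big)\le L\eta.\qquad∎
$$

### B.3 Proofs of Theorem 4.3 and Corollary 4.4

Robustness holds by definition. Take any $R$-robust policy with cost curve $c$. There is an $R$-robust, $L$-capped policy with cost curve at most $\alpha c$. For $L<b$ this is Theorem 3.3, and for $L\ge b$ the policy itself qualifies by (3). Applying Lemma 4.2 and minimizing over $c$ gives (5).

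Since $\mathrm{OPT}(p)=\sum_{x=1}^bS_p(x)$, we have $\mathrm{OPT}(p)\ge\mathrm{OPT}(\hat p)-\eta=(1-\theta)\mathrm{OPT}(\hat p)$. Dividing (5) by $\mathrm{OPT}(p)$ gives (6).

For the corollary, the classical policy shows that $\rho_R(p)\le R_b<2$. With $L=4/\varepsilon$ and $\theta\le1/2$, the last term of (6) is at most $\rho_R(p)+\varepsilon+8\theta/\varepsilon$. ∎

### B.4 Proof of Theorem 4.5

If $\varepsilon>10^{-5}$, then $\varepsilon+\theta/\varepsilon\le10^{10}\varepsilon$, and the claim holds for any $\kappa\le10^{-10}$. Assume $\varepsilon\le10^{-5}$.

We construct advice on which consistency forces the algorithm to buy very little up to some day $t$. Its cost curve must then rise steeply just after $t$.

**Step 1: the prediction.** For integers $0\le t\le b/(4R)$ and real $B\ge0$, define
$$
J_t(B)=\sum_{1\le x\le t}\pi(x)\,x+\sum_{x>t}\pi(x)\min\{Rx,B\}.
$$
This function of $B$ is concave and strictly increasing, with slopes at most $1$. Moreover,
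$$
J_t(Rb)=Rb(1-q^b)-(R-1)\sum_{1\le x\le t}x\pi(x)\ge R(1-1/e)b-(R-1)t^2/b.
$$
Let $t$ be the largest integer at most $b/(4R)$ with $J_t(Rb)\ge b$. Since $R(1-1/e)>1$, there is $\beta=\beta(R)>0$ such that $t\ge\beta b$ for all large $b$. For a sufficiently large $K(R)$, we therefore have $\varepsilon t^2\ge b$. This implies $\varepsilon t\ge1$ and $t\ge4$.

Consider the policy with budget $1$ through day $t$, budget $R(t+1)-t$ on day $t+1$, and budget $R$ afterwards. Let $B^*\ge b$ be its total cost. Its cost curve is $x$ for $x\le t$ and $\min\{Rx,B^*\}$ for $x>t$. Lemma 3.1(d) gives $J_t(B^*)=b$. Hence $B^*\le Rb$, and this policy is $R$-robust.

Let $g\in[0,1]$ be the right derivative of $J_t$ at $B^*$. Choose an integer $M\ge b$ with $q^MRb\le1$, and set
$$
\hat p=(1-\gamma)\delta_t+\gamma\delta_M,\qquad
\gamma=\begin{cases}gt/b,&t=\lfloor b/(4R)\rfloor,\\0,&\text{otherwise.}\end{cases}
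$$
Then $\gamma\le t/b\le1/4$ and $t\le\mathrm{OPT}(\hat p)\le2t$.

Let $c$ be the algorithm's cost curve on $\hat p$. Put $X=c(t)-t\ge0$ and $B=c(M)\in[b,Rb]$. Comparing with the policy above and using $\varphi(0)\le\varepsilon$ gives
$$
(1-\gamma)X+\gamma(B-B^*)\le2\varepsilon t.\tag{12}
$$

**Step 2: little slack remains after day $t$.** If $\tau\le x$, then $b-x\le C_\tau(x)-x\le b$. Thus $X\ge(b-t)\Pr[\tau\le t]$. For $x\le t$, it follows that $c(x)-x\le b\Pr[\tau\le t]\le2X$.

For $x>t$, let $s(x)=\min\{Rx,B\}-c(x)$. This is nonnegative for $x\le M$ and at least $-Rb$ for $x>M$. Put $Z=\sum_{t<x\le M}\pi(x)s(x)\ge0$. Since $\mathbb E_\pi[c(D)]=b$,
$$
J_t(B)-b=\sum_{1\le x\le t}\pi(x)\big(x-c(x)\big)+Z+\sum_{x>M}\pi(x)s(x).
$$
Using $\pi(x)\le1/b$ and the choice of $M$, we obtain
$$
Z\le J_t(B)-b+2tX/b+1.\tag{13}
$$
We claim that
$$
X\le6\varepsilon t\qquad\text{and}\qquad Z\le75\varepsilon R^2t^2/b.\tag{14}
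$$

Suppose first that $t<\lfloor b/(4R)\rfloor$. Then (12) gives $X\le2\varepsilon t$. By the maximality of $t$,
$$
J_t(B)\le J_t(Rb)=J_{t+1}(Rb)+(R-1)(t+1)\pi(t+1)<b+1.
$$
So (13) gives $Z\le2+4\varepsilon t^2/b\le6\varepsilon t^2/b$.

Suppose next that $t=\lfloor b/(4R)\rfloor$. Concavity gives $J_t(B)-b\le g(B-B^*)$. Multiply (13) by $t/b$ and apply (12):
$$
\frac tbZ\le2\varepsilon t-\Big(1-\gamma-\frac{2t^2}{b^2}\Big)X+\frac tb\le3\varepsilon t-\frac X2.
$$
Thus $X\le6\varepsilon t$ and $Z\le3\varepsilon b$. Since $b<4R(t+1)\le5Rt$, (14) follows.

**Step 3: a steep rise.** Let $\Delta=\lceil1500\varepsilon Rt\rceil\le2000\varepsilon Rt$. Since $Rt\le b/4$, we have $t+\Delta\le b/2$. For $1\le x\le b/2$, Bernoulli's inequality gives $\pi(x)\ge1/(2b)$. By averaging, some $x\in\{t+1,\dots,t+\Delta\}$ satisfies
$$
s(x)\le2bZ/\Delta\le Rt/10.
$$
For this $x$ we have $\min\{Rx,B\}\ge Rt$. Using $R>1.58$,
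$$
c(x)-c(t)\ge0.9Rt-(1+6\varepsilon)t\ge Rt/4.
$$

**Step 4: the true distribution.** Obtain $p$ from $\hat p$ by moving mass
$$
\nu=\min\Big\{\frac12,\ \frac{\theta}{2000\varepsilon R}\Big\}
$$
from $t$ to $x$. Then $\eta\le2000\varepsilon Rt\nu\le\theta t\le\theta\,\mathrm{OPT}(\hat p)$, and $\mathrm{OPT}(p)\le3t$. The algorithm is $R$-robust, so its cost under $p$ is at least $V_R(\hat p)+\nu Rt/4$.

To bound the benchmark, apply (5) with $L=1/(16000\varepsilon)\ge R_b$. Since $V_R(\hat p)\le R_b\,\mathrm{OPT}(\hat p)\le4t$,
$$
V_R(p)\le(1+2/L)V_R(\hat p)+L\eta\le V_R(\hat p)+128000\,\varepsilon t+\nu Rt/8.
$$
Hence $3t\,\varphi(\theta)\ge\nu Rt/8-128000\,\varepsilon t$, which gives
$$
3\varphi(\theta)+128000\,\varepsilon\ge\frac{\min\{R,\theta/\varepsilon\}}{16000}.
$$
The theorem follows because $\min\{R,\varepsilon+\theta/\varepsilon\}\le\varepsilon+\min\{R,\theta/\varepsilon\}$. ∎

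## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5.1

Let $\ell=\min\{R,L\}$.

**Sufficiency.** The condition $\psi(\alpha)\le R$ implies $\alpha>1$. The condition $\psi(\ell)\le\alpha\le R_b$ implies $\ell\ge R_b\ge\alpha$, by Lemma 3.1(a). So (7) applies and gives both guarantees.

**Necessity of $\psi(\ell)\le\alpha$.** Let $\hat p_n=(1-n^{-2})\delta_0+n^{-2}\delta_n$, and let $c_n$ be the algorithm's cost curve on it. Buying on day $1$ shows that $V(\hat p_n)\le b/n^2$. Taking $p=\hat p_n$, and then $p=\delta_x$, gives
$$
c_n(n)\le\alpha b,\qquad c_n(x)\le\alpha b/n^2+L(x+1/n).\tag{15}
$$
Together with monotonicity and robustness, this yields $\limsup_nc_n(x)\le\min\{\ell x,\alpha b\}$ for every $x$. We have $c_n\le Rb$ and $\mathbb E_\pi[c_n(D)]=b$. The reverse Fatou lemma gives $\mathbb E_\pi[\min\{\ell D,\alpha b\}]\ge b$, and Lemma 3.1(d) applies.

**Necessity of $\psi(\alpha)\le R$.** Let $z=\lfloor Rb/\alpha\rfloor$. Let $\hat p$ be $\pi$ conditioned on $D\le z$, and let $c$ be the algorithm's cost curve on it. Never buying shows that $V(\hat p)\le\mathbb E_{\hat p}[D]$. Taking $p=\hat p$ gives
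$$
\sum_{x=1}^z\pi(x)c(x)\le\sum_{x=1}^z\pi(x)\,\alpha x.
$$
For $x>z$, robustness gives $c(x)\le Rb$. Hence $b=\mathbb E_\pi[c(D)]\le\mathbb E_\pi[\min\{\alpha D,Rb\}]$, and Lemma 3.1(d) applies again. ∎

### C.2 Proof of Corollary 5.2

Write $\alpha=\alpha_\lambda$. Then $1<\alpha\le R_\lambda$ and $\alpha=R_\lambda\ln\frac{R_\lambda}{R_\lambda-1}$.

**Upper bound.** Lemma 3.1(b) gives $\psi(R_\lambda)\le\alpha\le1+1/(2(R_\lambda-1))$. Next,
$$
\frac{\lambda-1+e^{-\lambda}}{\lambda^2}=\int_0^1(1-y)e^{-\lambda y}dy\ge\int_0^1(1-y)e^{-y}dy=\frac1e\ge\frac{e^{-1/\lambda}}\lambda.
$$
Multiplying by $\lambda$ gives $1-1/\alpha\ge e^{-1/\lambda}$. Hence $\psi(\alpha)\le\alpha\ln\frac\alpha{\alpha-1}\le\alpha/\lambda=R_\lambda$, and (7) gives the guarantees.

**Lower bound.** Put $\ell=\min\{R,L\}$ for the benchmark $V(\hat p)$, and $\ell=\min\{R,L+\alpha\}$ for the benchmark $V(p)$. Let $n=\lceil b\ln b\rceil$ and
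$$
\hat p=(1-b^{-1/2})\delta_1+b^{-1/2}\delta_n.
$$
Buying on day $2$ shows that $V(\hat p)\le1+\sqrt b$. Taking $p=\hat p$ shows that the algorithm's cost curve satisfies $c(n)\le\alpha(b+\sqrt b)$.

For $p=\delta_x$, we have $\eta\le x+n/\sqrt b=x+o(b)$ and $V(p)\le x$. For either benchmark, it follows that
$$
c(x)\le\min\{\ell x,\alpha b\}+o(b)\qquad\text{uniformly for }1\le x\le n.
$$
Seasons longer than $n$ contribute at most $q^nRb\le R$ to $\mathbb E_\pi[c(D)]=b$. Under $\pi$, the variable $D/b$ converges in distribution to a standard exponential. Dividing by $b$ and letting $b\to\infty$ gives
$$
1\le\int_0^\infty\min\{\ell y,\alpha\}e^{-y}dy=\ell\big(1-e^{-\alpha/\ell}\big).
$$
The integral is strictly increasing in $\ell$ and equals $1$ at $\ell=R_\lambda$. Hence $\ell\ge R_\lambda$. ∎

### C.3 Proof of Theorem 5.4

**Robustness.** We have $\lambda b\le\tau\le b/\lambda$. The worst-case ratio is therefore
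$$
\frac{\tau-1+b}{\min\{\tau,b\}}\le1+\frac1\lambda-\frac1b.
$$

**Error bound.** We show that for all $x,y$,
$$
C_\tau(x)\le(1+\lambda)C_{t^*}(y)+(1+1/\lambda)|x-y|.\tag{16}
$$
If $y\ge t^*$, then $C_\tau(x)\le t^*-1+b+\lambda b\le(1+\lambda)C_{t^*}(y)$.

Now let $y<t^*$, so that $C_{t^*}(y)=y$. If $x<\tau$, then $C_\tau(x)=x$ and (16) is immediate. If $x\ge\tau$, then $C_\tau(x)\le x+b-1$, and there are two cases.

- If $\tau=t^*+\lceil\lambda b\rceil-1$, then $x-y\ge\lambda b$. Hence $x+b-1\le y+(1+1/\lambda)(x-y)$.
- If $\tau=\lfloor b/\lambda\rfloor$, then $\lambda x\ge b-1$. Hence $x+b-1\le(1+\lambda)x\le(1+\lambda)(y+|x-y|)$.

This proves (16). Taking expectations under an optimal coupling of $x\sim p$ and $y\sim\hat p$ gives the error bound.

**Optimality.** Apply (15) with $\alpha=1+\lambda$ and $n>2b$. The first inequality forces a deterministic algorithm to buy on a day $\tau_n\le\lambda b+1$. Then
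$$
\frac{c_n(\tau_n)}{\tau_n}\ge1+\frac{b-1}{\lambda b+1}.
$$
Robustness bounds the left side by $R$. The second inequality in (15) bounds it by $L+o(1)$ as $n\to\infty$. ∎
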